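# Exact Feasibility and Convergence of the Legendre Pseudospectral Method for Analytic Systems with Discontinuous Controls

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the Legendre pseudospectral (PS) method with the dynamics imposed exactly at every Lobatto node. The system is real analytic, its trajectories are uniformly bounded, and its control set is compact and convex with nonempty interior. We prove that, if the reachable set at some time lies in no hyperplane, then every trajectory generated by a measurable control is a uniform limit of exact solutions of the discrete dynamics. Neither feedback linearizability nor controllability is required. The hyperplane condition is sharp among conditions on the trajectories that are invariant under time-dependent affine coordinate changes, and the theorem is false for Chebyshev nodes. Suppose also that the optimal control problem is feasible, that its path constraints are convex in the control, and that path and endpoint constraints are given a suitable vanishing tolerance. Then the discrete optimal values converge to the relaxed optimal value, and subsequences of discrete minimizers converge to relaxed optimal solutions. For control-affine dynamics and costs convex in the control, the limits solve the original problem.**

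## I. INTRODUCTION

The Legendre pseudospectral (PS) method [3], [4] has been a working tool of trajectory optimization for three decades, with applications that include attitude maneuvers of the International Space Station (see [9]). It represents the state by a polynomial of degree $N$ and imposes the differential equation at $N+1$ Lobatto nodes.

Together with an initial condition, this is one equation too many for each state component. The differentiation matrix is singular [5], and the discrete dynamics may have no solution: no nonzero polynomial of degree at most $N$ satisfies $\dot y=y$ at $N+1$ points. Linear examples of this kind are known from [6], [7]. The first question about the method is therefore for which systems it is feasible at all.

Gong, Kang and Ross [6] proved feasibility for systems in feedback linearizable normal form, where the control can be recovered from a polynomial state. The same authors treated piecewise $C^1$ controls in [10], which is our starting point. Their convergence theorem assumes that the derivatives of the discrete states are bounded and converge away from finitely many points. Kang [9] removed a hypothesis of this type for smooth solutions, still in normal form, by adding regularizing constraints. For general dynamics, earlier work changes the scheme. The dynamics are relaxed to inequalities in [7], and the degree is raised by one in [1], [16]. Gauss collocation has no surplus equation, and [8] proves local rates for it under smoothness and strong convexity assumptions.

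In this paper the dynamics remain exact and the normal form is abandoned. We consider analytic systems with uniformly bounded trajectories and a compact convex control set with nonempty interior. Theorem 1 shows that exact discrete solutions exist near every trajectory, for all large $N$, as soon as a reachable set is not contained in a hyperplane. For control-affine systems they lie within $O(N^{-1}\log^2N)$ of the trajectory, uniformly over all measurable controls. The condition allows nonlinear conservation laws, such as the unit norm of a quaternion. Theorem 2 shows in what sense the condition is sharp, and that it does not suffice for Chebyshev nodes. Theorem 3 proves convergence for feasible problems whose path constraints are convex in the control, with no hypothesis on the sequence of discrete minimizers. The limits are relaxed optimal solutions in general, and ordinary ones for control-affine dynamics with costs convex in the control. As in [10], path and endpoint constraints carry a vanishing tolerance. Unlike [10], we need analytic dynamics rather than Lipschitz dynamics.

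The main idea is to treat the number of nodes as a complex variable. This shows that a linearized scheme which is nearly singular for arbitrarily large $N$ must be exactly singular, with both endpoints fixed, for every large $N$. Exact singularity is a finite-dimensional condition, and the hyperplane hypothesis excludes it for a generic control.

## II. THE PROBLEM AND ITS DISCRETIZATION

Let $U\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $X_0\subset\mathbb R^n$ be compact. A *control* is a measurable map $u:[-1,1]\to U$.

**Problem B:** Minimize

$$J=\int_{-1}^1F(t,x(t),u(t))\,dt+E(x(-1),x(1))$$

over controls $u$, subject to

$$\dot x=f(t,x,u),\qquad x(-1)\in X_0,\tag{1}$$

$$h(t,x(t),u(t))\le0\ \text{ a.e.},\qquad b(x(-1),x(1))=0.\tag{2}$$

The map $f$ is real analytic on a neighborhood of $[-1,1]\times\mathbb R^n\times U$. The functions $F,E$ and the vector functions $h,b$ are locally Lipschitz. Given $x_0\in X_0$, we write $x(t;u)$ for the solution of (1) that starts at $x_0$. The next two assumptions concern (1) only.

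**Assumption 1:** There is an $M$ such that, for all $x_0\in X_0$ and all controls, $x(\cdot\,;u)$ exists on $[-1,1]$ and is bounded by $M$.

**Assumption 2:** For each $x_0\in X_0$ there is a time $\bar t$ at which the reachable set $\{x(\bar t;u):u\text{ a control}\}$ is contained in no affine hyperplane.

Assumption 2 holds whenever a reachable set has an interior point. This includes strongly accessible systems, and in particular the normal form of [10].

Let $L_N$ be the Legendre polynomial of degree $N$. The Legendre-Gauss-Lobatto (LGL) nodes $-1=t_0<\dots<t_N=1$ are the zeros of $(t^2-1)L_N'$, and the weights are $w_k=2/(N(N+1)L_N(t_k)^2)$. Primes, like dots, denote derivatives in $t$. Nodal values $\bar x_k$ determine an interpolant $x^N$ of degree at most $N$, and the matrix $D$ is defined by $(D\bar x)_k=\dot x^N(t_k)$.

**Problem $\mathrm B^N$:** Minimize

$$\bar J^N=\sum_{k=0}^Nw_kF(t_k,\bar x_k,\bar u_k)+E(\bar x_0,\bar x_N)$$

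subject to the following conditions for $0\le k\le N$:

$$(D\bar x)_k=f(t_k,\bar x_k,\bar u_k),\qquad\bar u_k\in U,\tag{3}$$

$$\bar x_0\in X_0,\quad|\bar x_k|\le M+1,\quad h(t_k,\bar x_k,\bar u_k)\le\delta_N,\quad|b(\bar x_0,\bar x_N)|\le\delta_N.\tag{4}$$

The tolerance $\delta_N$ does not enter the dynamics, the control bounds or the initial condition.

Nodal vectors carry the maximum norm. The letters $C,c$ denote positive constants independent of $N$, whose values may change. We put $t=(z+z^{-1})/2$ and denote by $\mathcal E_\rho$ the closed region bounded by the ellipse $|z|=\rho>1$. Finally,

$$\omega(t)=\prod_{k=0}^N(t-t_k),\qquad\beta_k=1/\omega'(t_k).$$

The coefficient of $t^N$ in the interpolant of $(\phi_k)$ is $\sum_k\beta_k\phi_k$. Thus the surplus equation in (3) is $\sum_k\beta_kf(t_k,\bar x_k,\bar u_k)=0$.

## III. EXISTENCE RESULTS

Throughout this section $x_0\in X_0$ is fixed. We begin with standard estimates.

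**Lemma 1:** The LGL rule is exact up to degree $2N-1$. Every polynomial $q$ of degree at most $N$ satisfies

$$\int_{-1}^1|q|^2\le\sum_kw_k|q(t_k)|^2,\qquad\|q\|_\infty\le(N+1)\max_k|q(t_k)|.\tag{5}$$

Moreover,

$$2^N/(6N^2)\le|\beta_k|\le2^N.\tag{6}$$

If a function is holomorphic and bounded by $1$ on $\mathcal E_\rho$, where $\rho\ge1+1/N$, then its LGL interpolation, differentiation and quadrature errors are at most $CN^4\rho^{-N}$.

*Proof:* For exactness and the first inequality in (5), see [2]. The second follows by applying the Cauchy-Schwarz inequality to the Legendre expansion of $q$. For (6), use

$$\beta_k=\frac{2^{-N}\binom{2N}N}{(N+1)L_N(t_k)},\qquad|L_N|\le1,\qquad w_k\le2.$$

For the last assertion, the $j$th Chebyshev coefficient is at most $2\rho^{-j}$ in modulus. Sum over $j>N$, using (5) and Markov's inequality. ∎

Given matrices $A_k,B_k$, define the linearized scheme

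$$\mathcal L_N(\xi,v)_k=(D\xi)_k-A_k\xi_k-B_kv_k,\qquad 0\le k\le N,$$

on nodal vectors with $\xi_0=0$. Let $\mathcal L_N^0$ be its restriction to $\xi_0=\xi_N=0$. Let $(\mathcal I\phi)_k$ be the integral over $[-1,t_k]$ of the interpolant of $\phi$, and let $A,B$ act node by node. When $I-A\mathcal I$ is invertible, define $n\times n$ matrices $Y_k$ by

$$\sum_k\beta_k\big[(I-A\mathcal I)^{-1}g\big]_k=\sum_k\beta_kY_k^Tg_k\quad\text{for all }g,\tag{7}$$

and put

$$W_N=\sum_kw_kY_k^TB_kB_k^TY_k,\qquad G_N=\det W_N.$$

Transposes are taken without complex conjugation.

**Lemma 2:** Let $A_k,B_k$ be complex matrices with a common bound. For large $N$, we have $\|(I-A\mathcal I)^{-1}\|\le C$ and $|G_N|\le N^C$. If the matrices are real and $G_N>0$, then $\mathcal L_N$ has a right inverse of norm at most $N^C/G_N$. The constants and the threshold for $N$ depend only on the bound and the dimensions.

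*Proof:* If the first claim fails, then along a sequence of degrees there are data with $\|\phi^N\|=1$ and $\|\phi^N-A^N\mathcal I\phi^N\|\to0$. Let $y^N$ be the integral from $-1$ of the interpolant of $\phi^N$. By (5), a subsequence converges weakly in $H^1$, and uniformly, to some $y$. For each polynomial $q$,

$$\Big|\int q^T\dot y\Big|=\lim\Big|\sum_kw_kq(t_k)^T\phi_k^N\Big|\le C\int|q||y|.$$

Hence $|\dot y|\le C|y|$ a.e. Since $y(-1)=0$, we get $y=0$. Then $\|\phi^N\|\to0$, a contradiction.

Now (6) gives $|Y_k|\le CN^3$, which bounds $G_N$. Given $g$, set

$$v_k=-\frac{w_k}{\beta_k}B_k^TY_kW_N^{-1}\sum_j\beta_jY_j^Tg_j,\qquad\phi=(I-A\mathcal I)^{-1}(Bv+g),\qquad\xi=\mathcal I\phi.$$

By (7), $\sum_k\beta_k\phi_k=0$. Therefore $D\xi=\phi$, which says that $\mathcal L_N(\xi,v)=g$. Cramer's rule and (6) give the norm bound. ∎

The next lemma is the central step.

**Lemma 3:** Let $A(t),B(t)$ be real analytic on $[-1,1]$, and take $A_k=A(t_k)$, $B_k=B(t_k)$. At least one of the following holds.

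(a) There is a $C$ such that $G_N\ge N^{-C}$ for all large $N$.

(b) The system $\dot\xi=A\xi+Bv$ is not controllable on $[-1,1]$, and $\mathcal L_N^0$ fails to be surjective for every large $N$.

*Proof:* Choose $1<r_0<r<\rho_1<\rho_2$ so that $A,B$ are holomorphic near $\mathcal E_{\rho_2}$. The symbol $\oint$ denotes $1/(2\pi i)$ times the integral over $\Gamma=\partial\mathcal E_r$.

Let $\mathcal A_i$, $i=1,2$, be the Banach algebra of Chebyshev series $p=\sum_jp_jT_j$ with norm $\sum_j|p_j|\rho_i^j$. We use the same notation for vectors and matrices. Expansion in the polynomials $V_j=T_j'/j$, $j\ge1$, gives an equivalent norm. For $\sigma$ continuous on $\Gamma$, define

$$\mathcal C[\sigma]p(t)=\oint\frac{p(\zeta)-p(t)}{\zeta-t}\,\sigma(\zeta)\,d\zeta.$$

The identity

$$\frac{T_j(\zeta)-T_j(t)}{\zeta-t}=V_j(\zeta)+2\sum_{l=1}^{j-1}V_{j-l}(\zeta)T_l(t)$$

shows that $\mathcal C[\sigma]$ has norm at most $C\max_\Gamma|\sigma|$ on both algebras. It also gives $\mathcal C[(t^2-1)^{-1/2}]T_j=V_j$ for $j\ge1$.

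*Step 1: a complex number of nodes.* Define

$$\Omega_\nu=\sum_{j\ge0}a_j(\nu)z^{-2j},\qquad a_j(\nu)=\prod_{l=0}^{j-1}\frac{(l-\frac12)(\nu-l)}{(l+1)(\nu-l-\frac32)}.$$

These coefficients are the ones obtained by substituting $y=z^\nu\Omega_\nu$, with $a_0=1$, into

$$(t^2-1)y''=\nu(\nu-1)y.\tag{8}$$

The polynomial $\omega$ solves (8) with $\nu=N+1$. Hence $\omega=(z/2)^{N+1}\Omega_{N+1}$. Also $\Omega_0=1$, and the limits $a_j(\infty)$ are the coefficients of $\Omega_\infty=\sqrt{1-z^{-2}}$.

If $\operatorname{Re}\nu<3/4$, then $\sum_{j\ge1}|a_j(\nu)|\le\sum_{j\ge1}|a_j(\infty)|=1$. In that case $\Omega_\nu$ has no zero in $|z|>1$.

If $|\nu-l-\frac32|\ge\frac14$ for all $0\le l<j$, then

$$|a_j(\nu)|\le C(1+j)^3.\tag{9}$$

Indeed, each factor has modulus at most $1+\frac32|\nu-l-\frac32|^{-1}$, and the $i$th smallest of these distances is at least $(i-1)/2$. By dominated convergence, $\Omega_\nu\to\Omega_\infty$ uniformly on $|z|\ge r_0$ when $\nu\to\infty$ at distance at least $1/4$ from $\{\frac32,\frac52,\dots\}$.

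For a large integer $K_0$, it follows that $\Omega_\nu$ has no zero in $|z|\ge r_0$ whenever $\nu$ belongs to the connected open set

$$\mathcal O=\{\operatorname{Re}\nu<\tfrac34\}\cup\{|\nu|>K_0,\ \operatorname{dist}(\nu,\{\tfrac32,\tfrac52,\dots\})>\tfrac14\}.$$

For $\nu\in\mathcal O$ put

$$\sigma_\nu=\frac\nu{\sqrt{t^2-1}}+\frac{\Omega_\nu'}{\Omega_\nu},\qquad S_\nu p=p'+A^Tp-\mathcal C[\sigma_\nu]p.$$

At $\nu=0$, the equation $S_\nu p=0$ is the continuous adjoint equation. At $\nu=N+1$ we have $\sigma_\nu=\omega'/\omega$, and therefore

$$\Big(\frac p\omega\Big)'+A^T\frac p\omega=\frac1\omega\Big(S_{N+1}p-\sum_k\frac{p(t_k)}{t-t_k}\Big).$$

Let $\xi$ be a polynomial of degree at most $N+1$, and let $\hat\xi$ be its coefficient of $t^{N+1}$. Integration by parts on $\Gamma$ and the residue theorem give

$$\sum_k\beta_kp(t_k)^T(\xi'-A\xi)(t_k)=\sum_kp(t_k)^T\hat\xi-\oint\frac{(S_{N+1}p)^T\xi}\omega\,dt.\tag{10}$$

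*Step 2: approximate solutions of $S_\nu p=0$.* Write $S_\nu=H_\nu-Z_\nu$, where

$$H_\nu=A^T-\mathcal C[\Omega_\nu'/\Omega_\nu],\qquad Z_\nu T_0=0,\qquad Z_\nu T_j=(\nu-j)V_j.$$

Define $R_\nu V_j=T_j/(\nu-j)$. Let $R_\nu^K$ agree with $R_\nu$ for $j\le K$ and vanish for $j>K$. Let $H_\nu^K$ be obtained by truncating the series $\Omega_\nu$ after $j=K$. We use the truncated operators for $K\ge K_0$ and $|\nu|\ge4K$. We use the untruncated operators, labeled $K=\infty$, for $\operatorname{Re}\nu\le-K_0$.

If $K_0$ is large, (9) shows that all the series involved are uniformly close to $\Omega_\infty$ on $|z|\ge r_0$. Hence $\|H_\nu^K\|\le C$ and $\|R_\nu^KH_\nu^K\|\le C/|\nu|\le1/2$ on both algebras. The matrix equation

$$P_\nu^K=I+R_\nu^KH_\nu^KP_\nu^K$$

has a solution $P_\nu^K=I+O(1/|\nu|)$ in $\mathcal A_2$, holomorphic in $\nu$. For finite $K$ it is also holomorphic at infinity. By construction, $S_\nu P_\nu^\infty=0$.

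Truncating a bounded element of $\mathcal A_2$ at index $K$ changes it by $O((\rho_1/\rho_2)^K)$ in $\mathcal A_1$. By (9), the truncation of $\Omega_\nu$ also has a geometrically small effect. The resolvent identity therefore gives a $\theta<1$ such that

$$\|P_\nu^{K+1}-P_\nu^K\|,\quad\|P_\nu^\infty-P_\nu^K\|,\quad\|S_\nu P_\nu^K\|\ \le\ C\theta^K\tag{11}$$

in $\mathcal A_1$. Each bound holds uniformly wherever its terms are defined. Put

$$\gamma^K(\nu)=\det\int_{-1}^1(P_\nu^K)^TBB^TP_\nu^K\,dt,\qquad\tilde\gamma(\nu)=\gamma^{\lfloor|\nu|/8\rfloor}(\nu)\quad(|\nu|\ge8K_0).$$

*Step 3: comparison with $G_N$.* Let $K=\lfloor(N+1)/8\rfloor$ and $P=P_{N+1}^K$. The average $\bar P$ of the matrices $P(t_k)$ is $I+O(1/N)$.

Given $g$, let $\xi$ be the integral from $-1$ of the interpolant of $(I-A\mathcal I)^{-1}g$. Then

$$(\xi'-A\xi)(t_k)=g_k,\qquad(N+1)\hat\xi=\sum_k\beta_kY_k^Tg_k.$$

By Lemma 2, (5) and Bernstein's bound on polynomial growth, $|\xi|\le Cr^{N+1}\|g\|$ on $\Gamma$. Also $|\omega|\ge c(r/2)^{N+1}$ there. Applying (10) to the columns of $P$ gives

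$$\sum_k\beta_k\big(P(t_k)-Y_k\bar P\big)^Tg_k=O(2^N\theta^K\|g\|).$$

By (6), $P(t_k)=Y_k\bar P+O(N^2\theta^K)$. The quadrature estimate of Lemma 1 now yields

$$(\det\bar P)^2G_N=\tilde\gamma(N+1)+O(e^{-cN}).\tag{12}$$

*Step 4: an asymptotic alternative.* This step follows the idea of Watson's uniqueness theorem [15]. Put $d_{K_0}=\gamma^{K_0}$ and $d_K=\gamma^K-\gamma^{K-1}$ for $K>K_0$. By (11) and Cauchy's estimates,

$$d_K(\nu)=\sum_{l\ge0}d_{K,l}\nu^{-l},\qquad|d_{K,l}|\le C\theta^K(4K)^l.$$

Let $\alpha_l=\sum_Kd_{K,l}$. For $K\le|\nu|/8$, estimate the terms with $l\ge q$. For $K>|\nu|/8$, estimate those with $l<q$. This gives, uniformly for integers $q\ge1$,

$$\Big|\tilde\gamma(\nu)-\sum_{l<q}\alpha_l\nu^{-l}\Big|\le C\sum_K\theta^K\Big(\frac{8K}{|\nu|}\Big)^q\le C\Big(\frac{Cq}{|\nu|}\Big)^q.\tag{13}$$

If some $\alpha_l$ is nonzero, (12) and (13) prove (a).

Suppose from now on that every $\alpha_l$ vanishes. Taking $q$ to be a small multiple of $|\nu|$ in (13), and using (11), gives $|\gamma^\infty(\nu)|\le Ce^{-c|\nu|}$ for $\operatorname{Re}\nu\le-K_0$. A holomorphic function with this decay on a closed half-plane is zero [11]. For real $\nu$, the matrix $P_\nu^\infty$ is real, and its zeroth Chebyshev coefficient is $I$. Since its Gram determinant vanishes, some combination of its columns satisfies

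$$S_\nu p=0,\qquad B^Tp=0,\qquad p\ne0.\tag{14}$$

Thus (14) is solvable for every real $\nu\le-K_0$.

*Step 5: continuation in $\nu$.* The space $\{p\in\mathcal A_1:p'\in\mathcal A_1\}$ embeds compactly in $\mathcal A_1$. Differentiation maps it onto $\mathcal A_1$ with finite-dimensional kernel. Hence $S_\nu$ is a holomorphic Fredholm family on $\mathcal O$.

Fix $\nu_0\in\mathcal O$ and a projection $\Pi$ onto the range of $S_{\nu_0}$. Near $\nu_0$, the kernel of $\Pi S_\nu$ has a finite holomorphic basis $e_i(\nu)$. Solutions of (14) correspond to linear relations among the vectors $(S_\nu e_i(\nu),B^Te_i(\nu))$. Their minors with respect to continuous linear functionals are holomorphic. So they are either independent on a punctured neighborhood of $\nu_0$ or dependent on a whole neighborhood.

By Step 4 and connectedness, the second case holds at every $\nu_0\in\mathcal O$. Cramer's rule, followed by division by a power of $\nu-\nu_0$, gives a holomorphic family of solutions of (14),

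$$p^{(0)}+(\nu-\nu_0)p^{(1)}+\cdots,\qquad p^{(0)}\ne0.$$

At $\nu_0=0$, this is a nonzero adjoint solution annihilated by $B^T$. The linear system is therefore not controllable.

*Step 6: exact singularity.* Take $\nu_0=N+1>K_0$. If some $p^{(0)}(t_k)$ is nonzero, (10) shows that the covector $\lambda_k=\beta_kp^{(0)}(t_k)$ annihilates the range of $\mathcal L_N^0$, as required.

Otherwise $p^{(0)}=\omega y$ with $y$ holomorphic and nonzero, and (14) becomes

$$y'+A^Ty=0,\qquad B^Ty=0.$$

Let $\chi=\partial_\nu\sigma_\nu$ at $\nu_0$. Differentiating (14) gives $S_{N+1}p^{(1)}=\mathcal C[\chi]p^{(0)}$ and $B^Tp^{(1)}=0$.

By (8), $\sigma_\nu'+\sigma_\nu^2=\nu(\nu-1)/(t^2-1)$. Hence

$$(\omega^2\chi)'=(2N+1)\,\omega^2/(t^2-1).$$

So $\omega^2\chi$ is a polynomial whose derivative vanishes at the interior nodes. By (8), $\omega''$ vanishes there too, and thus $\chi$ has no residue at those nodes. Since $\chi\sim1/t$ at infinity,

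$$\chi=\sum_k\frac{\kappa_k}{(t-t_k)^2}+\frac{c_-}{t+1}+\frac{c_+}{t-1},\qquad c_-+c_+=1.$$

The difference $\mathcal C[\chi]p^{(0)}-\chi p^{(0)}$ extends holomorphically outside $\Gamma$ and is $O(1/t)$. When $\deg\xi\le N$, its product with $\xi/\omega$ is $O(t^{-2})$ and contributes nothing to the contour integral. For such $\xi$, the right side of (10) with $p=p^{(1)}$ is therefore $-\oint\chi\,y^T\xi\,dt$. Using $(y^T\xi)'=y^T(\xi'-A\xi)$, we obtain

$$\sum_k\lambda_k^T(\xi'-A\xi)(t_k)=-c_-y(-1)^T\xi(-1)-c_+y(1)^T\xi(1),$$

where $\lambda_k=\beta_kp^{(1)}(t_k)+\kappa_ky(t_k)$.

A nonzero adjoint solution vanishes nowhere, so the right side is a nonzero functional of $\xi$. Hence $\lambda\ne0$. Since $B_k^T\lambda_k=0$, the covector $\lambda$ annihilates the range of $\mathcal L_N^0$. This proves (b). ∎

The *linearization along $u$* is the pair $(f_x,f_u)$ evaluated at $(t,x(t;u),u(t))$. Under Assumption 2 it may be uncontrollable for every $u$. Nevertheless, alternative (b) can be avoided. The proof below borrows a patching idea from switched linear systems [13] and a genericity argument in the spirit of [12].

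**Lemma 4:** Under Assumptions 1 and 2, there is an analytic control $u^\sharp$, with values in the interior of $U$, whose linearization satisfies (a).

*Proof:* We first note that *for a controllable analytic pair, $\mathcal L_N^0$ is surjective for all large $N$.* Indeed, (a) holds, so $\mathcal L_N$ has a right inverse of norm at most $N^C$. Steer the linear system from zero to each coordinate vector by an analytic input. The nodal samples have exponentially small residuals, which the right inverse removes by exponentially small corrections. Thus $\xi_N$ ranges over $\mathbb R^n$ on the kernel of $\mathcal L_N$, and the claim follows.

Let $\mathcal U$ be the set of controls with values in the interior of $U$ whose Chebyshev coefficients are absolutely summable with weights $2^j$. It is an open convex subset of a Banach space, and it is $L^1$-dense among all controls. By Assumption 1 and Gronwall's inequality, $u\mapsto x(\cdot\,;u)$ is Lipschitz from $L^1$ to the uniform norm.

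*Step 1: a controllable pair along a curve of reachable points.* By density, there are $n+1$ controls in $\mathcal U$ whose states at $\bar t$ are affinely independent. By analyticity, they are affinely independent at all but finitely many times. Choose such times $-1<\tau_1<\dots<\tau_n<1$, and put $\tau_0=-1$, $\tau_{n+1}=1$.

We construct a pair $(A,B)$ that agrees on $[\tau_i,\tau_{i+1})$ with the linearization $(A^i,B^i)$ along some $u^i\in\mathcal U$. Choose $u^0$ arbitrarily. Suppose the pair is defined up to $\tau_i$, and let $\mathcal R_i$ be its subspace reachable from zero at that time. If $\mathcal R_i=\mathbb R^n$, choose $u^i$ arbitrarily.

Otherwise take $0\ne a\perp\mathcal R_i$. The function $u\mapsto a^Tx(\tau_i;u)$ is not constant on the convex set $\mathcal U$, so its derivative is nonzero at some $u^i$. If $\Phi^i$ is the transition matrix of $A^i$, this means that $a^T\Phi^i(\tau_i,s)B^i(s)$ is not identically zero in $s$. Being analytic, it is not identically zero on $[\tau_i,\tau_{i+1}]$. Consequently $\dim\mathcal R_{i+1}>\dim\mathcal R_i$. The completed pair is controllable.

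Approximate the indicator functions of these intervals by their Bernstein polynomials $\pi_i$, which are nonnegative and sum to one. For each $t$, set

$$v^t=\sum_i\pi_i(t)u^i\in\mathcal U,\qquad\zeta(t)=\big(x(t;v^t),\,v^t(t)\big).$$

The curve $\zeta$ is analytic, although it need not be a trajectory. As the Bernstein degree grows, $(f_x,f_u)(t,\zeta(t))$ converges boundedly a.e. to the patched pair. For a large degree its controllability Gramian is nonsingular. Hence there is an $N_1$ such that $\mathcal L_N^0$, evaluated along $\zeta$, is surjective for all $N\ge N_1$.

*Step 2: passage to a true trajectory.* Fix $N\ge N_1$. For controls $u_0,\dots,u_N$ and points $v_0,\dots,v_N\in U$, let

$$\Delta=\det\big(\mathcal L_N^0(\mathcal L_N^0)^T\big),\qquad(A_k,B_k)=(f_x,f_u)(t_k,x(t_k;u_k),v_k).$$

Suppose that $\mathcal L_N^0$ fails to be surjective along every $u\in\mathcal U$. Elements of $\mathcal U$ can approximate any control in $L^1$ while approximating any prescribed nodal values in $U$. So $\Delta=0$ whenever $u_0=\dots=u_N$, for all choices of the $v_k$.

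We argue by downward induction. Assume that $\Delta=0$ whenever $u_0=\dots=u_k$, where $k\ge1$. Take $u,\tilde u\in\mathcal U$ and put $u_0=\dots=u_{k-1}=u$. Let $u_k$ equal $u$ before time $\tau$ and $\tilde u$ afterwards. With the other arguments fixed, $\Delta$ is analytic in $\tau\in(-1,t_k)$.

For $\tau>t_{k-1}$, replacing $u_0,\dots,u_{k-1}$ by $u_k$ changes none of the nodal states. Hence $\Delta=0$ for these $\tau$, and so for all $\tau$. Letting $\tau\to-1$ gives $\Delta=0$ for $u_k=\tilde u$. By density, $\Delta=0$ whenever $u_0=\dots=u_{k-1}$.

It follows that $\Delta$ vanishes identically. The choice $u_k=v^{t_k}$, $v_k=v^{t_k}(t_k)$ contradicts Step 1.

*Step 3: one control for all $N$.* For each $N\ge N_1$, the controls in $\mathcal U$ along which $\mathcal L_N^0$ is surjective form a nonempty open set. This set is dense, because the determinant is analytic along segments of $\mathcal U$. By Baire's theorem, some $u^\sharp$ belongs to all these sets. For this control (b) fails, so (a) holds. ∎

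As in [10], a discontinuous control is smoothed before it is discretized. Extend $u$ to $\mathbb R$ by repeated even reflection at $\pm1$. Let $u_\eta$ be its convolution with the Gaussian density of standard deviation $\eta$. On $[-1,1]$ this has the form

$$u_\eta(t)=\int_{-1}^1\varphi_\eta(t,s)u(s)\,ds,$$

where $\varphi_\eta$ is a symmetric probability kernel. Thus $u_\eta$ is a control, $u_\eta\to u$ in $L^1$ as $\eta\to0$, and

$$\int\varphi_\eta(t,s)|t-s|\,ds\le\eta,\qquad\|u_\eta-u\|_{L^1}\le C\eta\operatorname{Var}u.\tag{15}$$

Also, $u_\eta$ is entire, with $|u_\eta'|\le C/\eta$ on the strip $|\operatorname{Im}t|\le\eta$.

**Theorem 1:** Suppose Assumptions 1 and 2 hold, and let $x_0\in X_0$. There are constants $C_0,C,N_0$ with the following property. For every control $u$ and every $N\ge N_0$, the discrete dynamics (3) have a solution with $\bar x_0=x_0$ and

$$\|x^N-x(\cdot\,;u_\eta)\|_\infty+\max_k|\bar u_k-u_\eta(t_k)|\le\frac CN,\qquad\eta=\frac{C_0\log^2N}N.\tag{16}$$

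In particular, $x^N\to x(\cdot\,;u)$ uniformly. If $f$ is affine in $u$, then

$$\|x^N-x(\cdot\,;u)\|_\infty\le C\,\frac{\log^2N}N.\tag{17}$$

*Proof:* For $0\le s\le1$, put $u^s=(1-s)u_\eta+su^\sharp$. Let $G_N(s)$ be the determinant for the linearization along $u^s$.

The map $f$ has a bounded holomorphic extension to a neighborhood of $[-1,1]\times\{|x|\le M\}\times U$. By Gronwall's inequality, $x(t;u^s)$ extends holomorphically in $s$ to a complex neighborhood of $[0,1]$ independent of $u$ and $\eta$, on which the linearization is uniformly bounded. By Lemmas 2 and 4, $G_N$ is holomorphic there and

$$|G_N(s)|\le N^C,\qquad G_N(1)\ge N^{-C}.$$

We apply a standard minimum modulus argument (cf. [11]). Jensen's formula, after a conformal map to a disc, shows that $G_N$ has $d\le C\log N$ zeros in a fixed smaller neighborhood of $[0,1]$. Write $G_N=q\psi$, where $q$ is the monic polynomial with those zeros. The maximum principle gives $|\psi|\le N^C$ in the smaller neighborhood, and $|\psi(1)|\ge N^{-C}$. Harnack's inequality then gives $|\psi|\ge N^{-C}$ on $[0,1]$.

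A monic polynomial of degree $d$ has modulus at least $(4N)^{-d}$ somewhere on any interval of length $1/N$. We can therefore fix $s\in[1/N,2/N]$ with $G_N(s)\ge\exp(-C\log^2N)$. By Lemma 2, the operator $\mathcal L_N$ along $u^s$ has a right inverse $\mathcal L_N^+$ with

$$\|\mathcal L_N^+\|\le\Lambda:=\exp(C_1\log^2N),$$

where $C_1$ does not depend on $u$ or $\eta$.

For a small fixed $c$, the values of $u^s$ on the complex $c\eta$-neighborhood of $[-1,1]$ stay close to $U$. The local existence theorem for holomorphic differential equations extends $x(\cdot\,;u^s)$ boundedly to that neighborhood, which contains an ellipse $\mathcal E_{1+c'\eta}$. By Lemma 1, the nodal samples of $(x(\cdot\,;u^s),u^s)$ have a residual $g$ in (3) with

$$\|g\|\le CN^4\exp(-cC_0\log^2N).$$

Here $c$ is independent of $C_0$. Choose $C_0$ with $cC_0>2C_1$. Then $\Lambda^2\|g\|=o(N^{-2})$, uniformly in $u$.

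After a small correction $\zeta=(\xi,v)$ with $\xi_0=0$, the residual is $g+\mathcal L_N\zeta+Q(\zeta)$, where $\|Q(\zeta)\|\le C\|\zeta\|^2$. For large $N$, the map

$$\zeta\mapsto-\mathcal L_N^+\big(g+Q(\zeta)\big)$$

sends the ball of radius $2\Lambda\|g\|\le N^{-2}$ into itself. By Brouwer's theorem it has a fixed point, at which the residual is zero. Since $s\ge1/N$ and $U$ is convex, $u^s$ stays at distance at least $c/N$ from the boundary of $U$. The corrected controls therefore belong to $U$. Estimate (16) follows from $\|u^s-u_\eta\|_\infty\le C/N$ and Lemma 1.

Finally, let $f=f_0(t,x)+f_1(t,x)u$. For each $t$, the function $\Psi=\mathbf 1_{[-1,t]}f_1(\cdot,x(\cdot\,;u))$ has variation at most $C$. By the symmetry of $\varphi_\eta$ and (15),

$$\Big|\int\Psi\,(u_\eta-u)\Big|=\Big|\int(\Psi_\eta-\Psi)\,u\Big|\le C\eta.$$

Gronwall's inequality gives $\|x(\cdot\,;u_\eta)-x(\cdot\,;u)\|_\infty\le C\eta$, and (17) follows. ∎

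**Remark 1:** The rate (17) is optimal up to the logarithmic factor. The function $|t|$ is a bang-bang trajectory of $\dot x=u$, and by Bernstein's theorem its distance from the polynomials of degree $N$ is at least $c/N$. The proof gives no explicit value for $N_0$.

The next theorem shows that both Assumption 2 and the choice of nodes matter.

**Theorem 2:** (i) Suppose Assumption 1 holds and Assumption 2 fails at $x_0$. Then there are an analytic change of coordinates $y=O(t)x+a(t)$, with $O(t)$ orthogonal, and an analytic system $\dot y=\tilde f(t,y,u)$ with the following properties. Its trajectories from $y_0=O(-1)x_0+a(-1)$ are exactly the images of the $x(\cdot\,;u)$. Its discrete dynamics have no solution starting at $y_0$, for any $N$.

(ii) The system

$$\begin{aligned}\dot x_1&=x_2,\qquad\dot x_2=u,\qquad\dot x_3=x_1^2,\\ \dot x_4&=2(1-t^2)(x_2^2+x_1u)-2tx_1x_2+e^t,\end{aligned}\tag{18}$$

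with $X_0=\{0\}$ and $U=[-1,1]$, satisfies Assumptions 1 and 2. If the LGL nodes are replaced by the Chebyshev nodes $-\cos(k\pi/N)$, its discrete dynamics have no solution for any $N\ge1$.

*Proof:* (i) Fix $u^0\in\mathcal U$. Let $d<n$ be the largest dimension, over all $t$, of the span of the differences $x(t;u)-x(t;u^0)$. By density and analyticity, $d$ analytic differences form a basis of this span at all but finitely many times. Cramer's rule gives an analytic vector, not identically zero, that is orthogonal to them. Dividing out its zeros and normalizing, we obtain an analytic unit vector $o(t)$ orthogonal to every difference at every time.

Complete $o^T$ to an analytic orthogonal matrix $O$ with first row $o^T$, by solving $\dot O^T=(\dot oo^T-o\dot o^T)O^T$. Put

$$y=O(t)\big(x-x(t;u^0)\big)+(e^t,0,\dots,0)^T.$$

Every trajectory has $y_1=e^t$. Replacing the first transformed equation by $\dot y_1=y_1$ therefore changes none of them. The collocation equations then force $y_1^N=0$, contrary to $y_1^N(-1)=e^{-1}$.

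(ii) Assumption 1 is clear. With $q=x_1^2$, the last equation of (18) reads $\dot x_4=(1-t^2)q''-tq'+e^t$. Integration gives

$$x_3(1)+x_4(1)=x_1(1)^2+e-e^{-1}.$$

It suffices to show that $x_1(1)$, $x_2(1)$, $\int x_1^2$ and $x_1(1)^2$ satisfy no affine relation. Scaling $u$ separates the linear functionals from the quadratic ones. The linear ones are independent because the double integrator is controllable. The quadratic ones are independent because some nonzero control gives $x_1(1)=0$. Thus Assumption 2 holds.

Let $\ell(\phi)$ be the coefficient of $t^N$ in the Chebyshev interpolant of $\phi$. Since $T_j=T_{2N-j}$ at the nodes, $\ell(T_j)=0$ for $0\le j\le2N$, $j\ne N$. Chebyshev's differential equation then gives

$$\ell\big((1-t^2)q''-tq'\big)=-N^2\ell(q)\qquad(\deg q\le2N).$$

A discrete solution has $x_2^N=\dot x_1^N$ and $\bar u_k=\ddot x_1^N(t_k)$. Take $q=(x_1^N)^2$. The third equation gives $\ell(q)=0$, and the fourth then gives $\ell(e^t)=0$. But $\ell(e^t)$ is a divided difference of $e^t$, which is positive. ∎

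**Remark 2:** Assumption 2 depends only on the trajectories and is invariant under time-dependent affine changes of coordinates. By Theorems 1 and 2(i), it is the weakest such condition that guarantees exact feasibility under Assumption 1. It is not necessary for one particular set of equations, as $\dot x=0$ shows.

## IV. CONVERGENCE RESULTS

Without convexity, minimizers may oscillate, so we allow relaxed controls [14]. A *relaxed solution* of Problem B is a pair $(x,\mu)$, where $\mu_t$ is a measurable family of probability measures on $U$, such that

$$\dot x=\int f(t,x,v)\,d\mu_t(v),\qquad h(t,x(t),v)\le0\quad\text{for }dt\,d\mu_t\text{-a.e. }(t,v),$$

and the initial and endpoint conditions hold. Its cost is obtained by averaging $F$ against $\mu_t$. Let $J^*$ be the infimum of these costs.

**Assumption 3:** Problem B has a feasible solution, ordinary or relaxed, and each component of $h$ is convex in $u$.

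To a discrete solution we associate the measure $\mu^N=\sum_kw_k\delta_{(t_k,\bar u_k)}$ and the step function $u^N$ that takes the values $\bar u_0,\dots,\bar u_N$ on consecutive intervals of lengths $w_0,\dots,w_N$.

**Theorem 3:** Suppose Assumptions 1–3 hold and $\delta_N\to0$.

(i) If $\delta_N\sqrt N/\log N\to\infty$, then Problem $\mathrm B^N$ has a global minimizer for all large $N$, and its optimal value tends to $J^*$. Every sequence of global minimizers with $N\to\infty$ has a subsequence along which

$$x^N\to x^\infty\ \text{uniformly},\qquad\mu^N\to dt\,d\mu_t^\infty\ \text{weakly}.$$

Every such limit is an optimal relaxed solution.

(ii) If $f$ is affine in $u$ and $F$ is convex in $u$, the same conclusions hold under the weaker condition $\delta_NN/\log^2N\to\infty$. Moreover, $x^\infty$ and $u^\infty(t)=\int v\,d\mu_t^\infty(v)$ form an optimal solution of Problem B, with cost $J^*$.

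(iii) In case (ii), suppose that $F$ is strictly convex in $u$, or that $u^\infty(t)$ is an extreme point of $U$ for a.e. $t$. Then $u^N\to u^\infty$ in $L^2$ along the subsequence.

*Proof:* *Upper bound.* Let $(x,\mu)$ be any relaxed solution. Take $x_0=x(-1)$ and let $\eta$ be as in (16). Divide $[-1,1]$ into equal cells of length $\varepsilon\in[\sqrt\eta,2\sqrt\eta]$.

On a cell with left endpoint $a$, almost every $\mu_t$ is concentrated on the compact set

$$\{v\in U:h(a,x(a),v)\le C\varepsilon\}.$$

By Carathéodory's theorem, the cell average of $\int(f,F)(a,x(a),v)\,d\mu_t(v)$ is a convex combination of the values at $n+2$ points of this set. Use these points as control values on subintervals of the corresponding relative lengths. The resulting step control $u$ satisfies

$$\operatorname{Var}u\le C/\varepsilon,\qquad h(t,x(t),u(t))\le C\varepsilon.$$

The indefinite integrals of $(f,F)(t,x(t),u(t))$ differ from their relaxed counterparts by at most $C\varepsilon$.

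By (15), $\|u_\eta-u\|_{L^1}\le C\varepsilon$. Gronwall's inequality gives $\|x(\cdot\,;u_\eta)-x\|_\infty\le C\varepsilon$. By Jensen's inequality and (15),

$$h(t,x(t),u_\eta(t))\le\int\varphi_\eta(t,s)\,h(t,x(t),u(s))\,ds\le C(\varepsilon+\eta).\tag{19}$$

Theorem 1 is uniform in the control, so it applies to this $N$-dependent $u$. The resulting solution of (3) violates the path and endpoint constraints by $O(\varepsilon)=O(\log N/\sqrt N)$. It therefore satisfies (4) for large $N$. The feasible set of Problem $\mathrm B^N$ is then nonempty and compact, and a minimizer exists.

The function $F(t,x(t),u_\eta(t))$ has Lipschitz constant $O(1/\eta)$. By Jackson's theorem and the positivity and exactness of the LGL rule, its quadrature error is $O(1/(N\eta))$, which tends to zero. Hence the costs of these discrete solutions tend to the cost of $(x,\mu)$. Since $(x,\mu)$ was arbitrary,

$$\limsup_{N\to\infty}\ \min\bar J^N\le J^*.\tag{20}$$

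In case (ii), take instead $u(t)=\int v\,d\mu_t(v)$. This control generates $x$, satisfies (2), and has no larger cost. Estimate (19) holds with $\varepsilon=0$, and (17) applies. The constraint violations are now $O(\eta)$. Since $u_\eta\to u$ in $L^1$, (20) follows under the weaker condition on $\delta_N$.

*Lower bound.* Consider any sequence of minimizers. By (3) and (4), the values $\dot x^N(t_k)$ are uniformly bounded. By (5), $x^N$ is bounded in $H^1$. Along a subsequence, $x^N\to x^\infty$ uniformly and weakly in $H^1$, and $\mu^N$ converges weakly. The time marginals converge to Lebesgue measure, so the limit has the form $dt\,d\mu_t^\infty$.

For each polynomial $q$ and all large $N$, exactness of the quadrature gives

$$\int q^T\dot x^N\,dt=\sum_kw_k\,q(t_k)^Tf(t_k,\bar x_k,\bar u_k).$$

In the limit, $\dot x^\infty=\int f(t,x^\infty,v)\,d\mu_t^\infty(v)$ a.e. For each component of $h$,

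$$\sum_kw_k\max\{h_i(t_k,\bar x_k,\bar u_k),0\}\le2\delta_N\to0,$$

so the limit satisfies the path constraints. The initial and endpoint conditions pass to the limit as well. Thus $(x^\infty,\mu^\infty)$ is a relaxed solution, and its cost is the limit of the discrete costs. By (20), this cost is $J^*$. The argument applies to every subsequence, which proves (i).

In case (ii), Jensen's inequality shows that $(x^\infty,u^\infty)$ is feasible for Problem B with cost at most $J^*$. It is therefore optimal.

*Strong convergence.* Under either hypothesis of (iii), $\mu_t^\infty$ is the point mass at $u^\infty(t)$ for a.e. $t$. In the strictly convex case, any other measure would make Jensen's inequality strict and contradict optimality. In the other case, an extreme point is the barycenter only of its own point mass.

The distribution functions of $\sum_kw_k\delta_{t_k}$ converge uniformly to $t+1$. Hence the interval on which $u^N=\bar u_k$ lies within $o(1)$ of $t_k$, uniformly in $k$. Testing $\mu^N$ against $q(t)^Tv$ and $|v|^2$ shows that $u^N\to u^\infty$ weakly in $L^2$ and that the norms converge. This proves (iii). ∎

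**Remark 3:** A tolerance of order $N^{-1/4}$, as proposed in [10], meets the conditions of Theorem 3. If Problem B has no constraints (2), then Problem $\mathrm B^N$ contains no tolerance at all. If the optimal relaxed solution is unique, the whole sequence converges. We make no assertion about local minimizers or costates.

As an illustration, consider a rigid spacecraft with unit attitude quaternion $q\in\mathbb R^4$, angular velocity $w\in\mathbb R^3$ and positive definite inertia matrix $\mathbf J$:

$$\dot q=\tfrac12\,q\otimes(0,w),\qquad\mathbf J\dot w=(\mathbf Jw)\times w+u,\qquad u\in[-1,1]^3.$$

Because $|q|$ is conserved, this system is neither accessible nor feedback linearizable in $\mathbb R^7$, and none of its linearizations is controllable. Conservation of $|q|$ and the kinetic energy estimate give Assumption 1. The system is fully actuated on $S^3\times\mathbb R^3$, so its reachable set at $t=1$ contains a relatively open subset of that manifold. No hyperplane contains such a subset, and Assumption 2 holds.

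By Theorem 1, every maneuver is within $O(N^{-1}\log^2N)$ of an exact solution of the LGL equations. Theorem 3(ii) applies, for instance, to any feasible minimum-fuel slew with Lipschitz pointing constraints, whatever the switching structure of its optimal control.

## REFERENCES

[1] G. Abadia-Doyle, W. W. Hager and A. V. Rao, Integral form of Legendre-Gauss-Lobatto collocation for optimal control, arXiv:2506.13938, 2025.

[2] C. Canuto, M. Y. Hussaini, A. Quarteroni and T. A. Zang, *Spectral Methods in Fluid Dynamics*, Springer-Verlag, 1988.

[3] G. Elnagar, M. A. Kazemi and M. Razzaghi, The pseudospectral Legendre method for discretizing optimal control problems, *IEEE Trans. Automat. Contr.*, Vol. 40, pp. 1793-1796, 1995.

[4] F. Fahroo and I. M. Ross, Costate estimation by a Legendre pseudospectral method, *J. Guidance, Control, and Dynamics*, Vol. 24, pp. 270-277, 2001.

[5] D. Garg, M. Patterson, W. W. Hager, A. V. Rao, D. A. Benson and G. T. Huntington, A unified framework for the numerical solution of optimal control problems using pseudospectral methods, *Automatica*, Vol. 46, pp. 1843-1851, 2010.

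[6] Q. Gong, W. Kang and I. M. Ross, A pseudospectral method for the optimal control of constrained feedback linearizable systems, *IEEE Trans. Automat. Contr.*, Vol. 51, pp. 1115-1129, 2006.

[7] Q. Gong, I. M. Ross, W. Kang and F. Fahroo, Connections between the covector mapping theorem and convergence of pseudospectral methods for optimal control, *Comput. Optim. Appl.*, Vol. 41, pp. 307-335, 2008.

[8] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao and X.-S. Wang, Convergence rate for a Gauss collocation method applied to constrained optimal control, *SIAM J. Control Optim.*, Vol. 56, pp. 1386-1411, 2018.

[9] W. Kang, On the rate of convergence for the pseudospectral optimal control of feedback linearizable systems, arXiv:0904.0833, 2009.

[10] W. Kang, Q. Gong and I. M. Ross, Convergence of pseudospectral methods for a class of discontinuous optimal control, *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, Seville, 2005.

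[11] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[12] E. D. Sontag, Universal nonsingular controls, *Systems & Control Letters*, Vol. 19, pp. 221-224, 1992.

[13] Z. Sun, S. S. Ge and T. H. Lee, Controllability and reachability criteria for switched linear systems, *Automatica*, Vol. 38, pp. 775-786, 2002.

[14] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[15] G. N. Watson, A theory of asymptotic series, *Phil. Trans. Roy. Soc. London A*, Vol. 211, pp. 279-313, 1912.

[16] Y. Zou and F. Jiang, Re-examining the Legendre-Gauss-Lobatto pseudospectral methods for optimal control, arXiv:2507.01660, 2025.
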